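# Tracking the Best Bandit Arm Faster When Changes Are Visible or Randomly Perturbed

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic $K$-armed bandits whose mean rewards are constant on each of $L$ unknown segments of a horizon $T$. Auer, Gajane and Ortner (2019) obtained regret $O(\sqrt{KLT\log T})$ without knowledge of $L$. We give an algorithm, LEADWATCH, that keeps this guarantee on every instance and improves it polynomially in two situations. First, a change that can be seen in the rewards of the previously best arm is removed from $L$, at a gap-dependent price that is polylogarithmic in $T$. Second, if the means of an arbitrary instance are perturbed by independent noise of density at most $\phi$, the regret is
$$\tilde O\big(\sqrt{KT}+(KT)^{1/3}(\phi L)^{2/3}+K^2\phi L\big).$$
The algorithm is told nothing about the changes or about $\phi$. For every fixed $K$, its rate on perturbed instances is optimal up to logarithms among algorithms that keep the worst-case guarantee.

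**Keywords:** switching bandits, dynamic regret, change detection, smoothed analysis

## 1. Introduction

A bandit learner sees only the reward of the arm it plays. If the rewards can change, an abandoned arm may become the best one unnoticed, so the learner has to keep returning to arms that it believes to be bad. Balancing the cost of these visits against the cost of late discovery gives the minimax rate $\sqrt{KLT}$.

This reasoning assumes that the arm being played gives no sign of the change. Often it does: when the audience of a website changes, the click rate of the displayed item will usually move as well. We show that one algorithm can exploit such signs whenever they are present and remain minimax optimal, up to the usual logarithm, when they are not. The best mean reward may jump up or down unpredictably at every change.

### 1.1. Related work

For known $L$, regret $\tilde O(\sqrt{KLT})$ is due to Auer et al. (2002). The algorithm ADSWITCH of Auer, Gajane and Ortner (2019) attains $O(\sqrt{KLT\log T})$ for unknown $L$. Chen et al. (2019) and Wei and Luo (2021) treat more general settings and also adapt to the total variation of the means.

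Later work replaced $L$ by smaller counts. Abbasi-Yadkori et al. (2023) count switches of the best arm. Suk and Kpotufe (2022) count only *significant shifts*, which occur once every arm has incurred large regret. Zhang (2026) obtains regret $O(\sqrt{K(S+1)T}\log^4T)$ against all sequences of arms with $S$ switches, for an oblivious adversary and unknown $S$.

These results discount changes that do little harm. None of them improves on $\sqrt{KLT}$ when every change replaces the best arm by a clearly better one. We discount changes that are easy to notice, however harmful they are. The two refinements are incomparable: our bounds can be polynomially smaller than all of the above, but they do not imply the bound in terms of significant shifts.

The closest earlier results dispense with forced exploration by restricting the changes. Mukherjee and Maillard (2019) and Komiyama et al. (2024) assume that all arms change together, and Seznec et al. (2020) assume that all means decrease. The resulting logarithmic regret is incompatible with minimax regret under general changes (Garivier and Moulines, 2011). We allow an unknown mixture of visible and arbitrary changes.

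Our perturbation model comes from smoothed analysis (Spielman and Teng, 2004), in the bounded-density form of Beier and Vöcking (2006). Kannan et al. (2018) showed that perturbed contexts reduce the need for exploration in stationary linear bandits. To our knowledge, the rate $T^{1/3}L^{2/3}$ for perturbed switching bandits is new.

We borrow several tools:

- Randomly started checks, with probability proportional to the gap they can resolve, come from ADSWITCH.
- Importance-weighted comparisons, and a checking rate tied to the age of the episode, are used by Suk and Kpotufe (2022).
- Monitoring one arm regularly appears in Komiyama et al. (2024), and the two-window test in Cao et al. (2019).
- Our rule for raising the checking rate is related in spirit to the credit rule of Zhang (2026).
- The lower bound adapts the hidden-window construction of Garivier and Moulines (2011).

### 1.2. Outline

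The results are stated in Section 2 and the algorithm in Section 3. Section 4 proves the upper bounds, and the appendix proves the lower bound.

## 2. Problem statement and results

Let $2\le K\le T$. The reward vectors $r_t\in[0,1]^K$, $t=1,\dots,T$, are independent, with means $\mu_t$ that do not depend on the learner. The learner knows $K$ and $T$, plays an arm $a_t$, and observes $r_t(a_t)$. Its regret is
$$R=\mathbb E\sum_{t=1}^T\Big[\max_a\mu_t(a)-\mu_t(a_t)\Big].$$
The horizon consists of consecutive *segments* $I_1,\dots,I_L$, with $\mu_t=\mu^i$ on $I_i$. Let $\Delta_i\ge0$ be the difference between the two largest entries of $\mu^i$. We put $1/0=\infty$. Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

For $i\ge2$, *change* $i$ is the passage from $I_{i-1}$ to $I_i$. Let $a$ be a best arm of $I_{i-1}$. Put $v_i=\infty$ if $a$ is still best in $I_i$, and $v_i=|\mu^i(a)-\mu^{i-1}(a)|$ otherwise. The *price* of the change is
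$$\pi_i=\Big(\frac1{v_i^2}+\frac K{\Delta_{i-1}^2}+\frac K{\Delta_i^2}\Big)\log T .$$
We call the change *visible* if $C_0\pi_i\le\min\{|I_{i-1}|,|I_i|\}$, where $C_0=2080$.

**Theorem 1** *Let $\mathcal V$ be any set of visible changes. Let $\mathcal J$ be the partition of $[1,T]$ obtained by cutting at all the other changes. The regret of* LEADWATCH *satisfies*
$$R=O\Big(\sum_{J\in\mathcal J}\sqrt{K|J|\log T}+\log T\sum_{i\in\mathcal V}\pi_i\Big).$$
*The first sum is at most $\sqrt{K(L-|\mathcal V|)T\log T}$.*

The choice $\mathcal V=\emptyset$ gives Theorem 1 of Auer, Gajane and Ortner (2019). For an example of the gain, take two arms and $L=\sqrt T$ segments of equal length. Let the best arm switch at every change, with all $v_i$ and $\Delta_i$ bounded below by a constant. The general bounds of Section 1.1 are then of order at least $T^{3/4}$, while Theorem 1 gives $O(\sqrt T\log^2T)$.

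The second result needs no condition on gaps or segment lengths. Fix the segments, and let $\mu^1,\dots,\mu^L$ be random and drawn independently of the learner. The law of $r_t$ is a fixed function of $t$ and $\mu_t$, and $R$ now also averages over the means.

Segment $i$ is *$\phi$-smooth* if each entry of $\mu^i$ has density at most $\phi$, conditionally on the other entries and on $\mu^1,\dots,\mu^{i-1}$. The main example is a *perturbed instance*: an adversary chooses segments and means in $[0,1-1/\phi]$, and independent uniform $[0,1/\phi]$ noise is added to each $\mu^i(a)$.

**Theorem 2** *Suppose that $L_\phi$ segments are $\phi$-smooth and the other $L_0=L-L_\phi$ are arbitrary. The regret of* LEADWATCH *satisfies*
$$R=O\Big(\sqrt{K(L_0+1)T\log T}+(KT)^{1/3}(\phi L_\phi\log T)^{2/3}+K^2\phi L_\phi\log^3T\Big).$$

**Theorem 3** *Let $\phi\ge16$, $L\ge3$, $T\ge KL$ and $K'=\min\{K,\phi^2\}$. Consider any algorithm.*

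*(a) On some perturbed instance with at most $L$ segments,*
$$R=\Omega\Big(\min\big\{\sqrt{K'LT},\ (K'T)^{1/3}(\phi L)^{2/3}\big\}\Big).$$

*(b) If its regret is at most $\rho\in[1,T/12]$ on all instances with at most three segments, then $R=\Omega(KT/\rho)$ on some perturbed instance with one segment.*

Consider the algorithms that keep the guarantee of ADSWITCH. For fixed $K$, and up to logarithms, the three theorems show that their best possible regret on perturbed instances is
$$\sqrt T+\min\big\{\sqrt{LT},\ T^{1/3}(\phi L)^{2/3}\big\},$$
and that LEADWATCH attains it. In particular, for constant $\phi$, up to $T^{1/4}$ changes leave the regret at $\tilde O(\sqrt T)$. The dependence on $K$ is also optimal when $K\le\phi^2$ and $T\ge K^5\phi L$.

### 2.1. Where the improvement comes from

This section is informal and ignores logarithms.

#### 2.1.1. Two ways to notice a change

Checking all arms about once every $B$ rounds costs $KT/B$ in total, and limits the loss from each change to about $B$. If the arm being played moves by $v$, its own rewards reveal the change after $1/v^2$ rounds. A change therefore costs about $\min\{B,1/v^2\}$.

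After a perturbation, $v\le x$ has probability at most $2\phi x$, so the expected cost of a change is about $\phi\sqrt B$. Balancing $KT/B$ against $L\phi\sqrt B$ gives the middle term of Theorem 2.

#### 2.1.2. Choosing the checking rate

ADSWITCH raises its checking rate after every detected change. Its checks therefore cost about $\sqrt{KLT}$ even when none of them was needed. We raise the rate only when a randomly started check finds a better arm. The probability of this is governed by the current regret, so spending on checks stays proportional to the regret that watching the played arm fails to prevent.

#### 2.1.3. Arms with a short record

Watching an arm is useless if it was adopted just before the change. We therefore also check all arms $1,2,4,\dots$ rounds after each adoption. Whenever the record is too short to reveal a change, one of these checks is due soon.

## 3. The algorithm LEADWATCH

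Put
$$\Gamma=32K\log T,\qquad c(k)=\sqrt{\Gamma/k},\qquad \gamma(k)=\sqrt{32\log T/k}.$$

The algorithm maintains a *leader* $b$. Time is divided into *episodes*, and episodes are divided into *tenures*. The leader is fixed during a tenure. The first rounds of the current episode and tenure are $\sigma$ and $\tau$.

The leader is tested by *audits*. An audit has a starting round $s$, a resolution $\epsilon\in[0,1]$, and its own set of *open* arms, initially all arms except the leader. Scheduled audits are called *reviews*, and randomly started audits are called *probes*.

Every round receives an independent label $Z_t$, which equals $0$ with probability $1/2$ and each arm $a\in\{1,\dots,K\}$ with probability $1/(2K)$. For an interval $W$, let
$$\hat\mu_W(a)=\min\Big\{1,\ \frac{2K}{|W|}\sum_{t\in W:\,Z_t=a}r_t(a)\Big\},\qquad 
\tilde\mu_W(a)=\min\Big\{1,\ \frac{2}{|W|}\sum_{t\in W:\,Z_t=0}r_t(a)\Big\}.$$
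The algorithm uses $\hat\mu_W(a)$ only if $a$ was open throughout $W$, and $\tilde\mu_W(a)$ only if $a$ was the leader throughout $W$. In both cases it has observed the required rewards.

**Algorithm 1** LEADWATCH

Initialize $b=\sigma=\tau=1$. In round $t$:

1. **Start audits.** If $t-\tau+1\in\{1,2,4,\dots\}$, start a review $(t,0)$. In addition, with probability $p_t=1/\sqrt{\Gamma(t-\sigma+1)}$, start a probe $(t,\epsilon)$ with $\epsilon$ uniform on $[0,1]$.
2. **Play.** If $Z_t$ is an arm that is open in some audit, play it. Otherwise play $b$.
3. **Look for a better arm.** An audit $(s,\epsilon)$ *succeeds* if one of its open arms satisfies
$$\hat\mu_{[s,t]}(a)-\tilde\mu_{[s,t]}(b)>6c(t-s+1).\tag{1}$$
If any audit succeeds, choose one, and make its open arm with the largest $\hat\mu_{[s,t]}$ the leader. If any probe succeeds, set $\sigma\leftarrow t+1$.
4. **Watch the leader.** If no audit succeeded, raise an *alarm* if, for some $k\ge1$ with $t-2k+1\ge\tau$,
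$$\big|\tilde\mu_{[t-2k+1,\,t-k]}(b)-\tilde\mu_{[t-k+1,\,t]}(b)\big|>2\gamma(k).\tag{2}$$
5. **Update.** After a success or an alarm, set $\tau\leftarrow t+1$ and delete all audits. Otherwise, in each audit $(s,\epsilon)$, close every open arm $a$ for which some $s'\in[s,t]$ satisfies
$$\tilde\mu_{[s',t]}(b)-\hat\mu_{[s',t]}(a)>2c(t-s'+1),\tag{3}$$
and delete the audit if $c(t-s+2)<\epsilon$.

An alarm starts a new tenure with the same leader. As long as its tenure lasts, an audit reaches its $k$-th round exactly when $\epsilon\le c(k)$.

## 4. Regret analysis

### 4.1. Preliminaries

Until Section 4.9 the means are fixed. Let $\bar\mu_W(a)$ be the average of $\mu_t(a)$ over $t\in W$.

**Lemma 4** *With probability at least $1-4T^{-3}$, all intervals $W$ and arms $a$ satisfy*
$$|\hat\mu_W(a)-\bar\mu_W(a)|\le c(|W|),\qquad|\tilde\mu_W(a)-\bar\mu_W(a)|\le\gamma(|W|)\le c(|W|).$$

**Proof** Let $k=|W|$. The first inequality is trivial if $c(k)\ge1$. Otherwise, before truncation, $\hat\mu_W(a)$ is an average of independent variables in $[0,2K]$ with means $\mu_t(a)$ and variances at most $2K$. Bernstein's inequality bounds the failure probability by $2\exp(-3kc(k)^2/(16K))=2T^{-6}$. Truncation cannot increase the error. The second inequality follows in the same way, with $1$ in place of $K$. There are at most $2KT^2\le2T^3$ inequalities. ■

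Call this event $\mathcal E$. In Lemmas 5–10 we fix all rewards and labels, assume that they satisfy $\mathcal E$, and write $\mathbb E'$ for expectation over the probes. The coins used to start probes and choose their resolutions are unaffected by this conditioning.

Once rewards and labels are fixed, **the tests within a tenure do not interact**. Conditions (1) and (3) depend only on the leader and the audit in question. Condition (2) depends only on the leader and $\tau$. Starting a probe can affect these other tests only by ending the tenure.

### 4.2. Properties of audits

Let $b_t$ be the leader in round $t$, and let $g_t=\max_a\mu_t(a)-\mu_t(b_t)$ be its gap. Define
$$G_i=\min\Big\{\sqrt{\Gamma|I_i|},\ \frac{\Gamma\log T}{\Delta_i}\Big\},\qquad G=\sum_iG_i,\qquad N(g)=\Big\lfloor\frac{64\Gamma}{g^2}\Big\rfloor+1\le\frac{65\Gamma}{g^2}.$$
Every positive gap $g$ in segment $i$ is at least $\Delta_i$. Hence
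$$g\min\{|I_i|,N(g)\}\le\min\{g|I_i|,\ 65\Gamma/g\}=O(G_i).\tag{4}$$
We also use $h_i(k)=c(k)\mathbf 1\{6c(k)\ge\Delta_i\}$, which satisfies
$$\sum_{k\le w}h_i(k)\le\min\big\{2\sqrt{\Gamma w},\ 12\Gamma/\Delta_i\big\}.\tag{5}$$

**Lemma 5** *Consider a tenure whose leader $b$ has gap $g$ in $I_i$.*

*(a) If an arm $a$ is open in one audit during $k$ consecutive rounds of $I_i$, then $\mu^i(b)-\mu^i(a)\le6c(k)$ and $c(k)\le g+h_i(k)$.*

*(b) If an audit starts in $I_i$ and succeeds in $I_i$ in its $k$-th round, then $g>4c(k)$, and the new leader has gap less than $g/2$ in $I_i$.*

*(c) Let $g>0$. An audit $(s,\epsilon)$ with $\epsilon\le g/9$ and $[s,s+N(g))\subseteq I_i$ succeeds within $N(g)$ rounds, unless the tenure ends earlier.*

*(d) If the tenure starts in $I_i$, it raises no alarm in $I_i$.*

**Proof** (a) For $k=1$ the first claim holds because $c(1)\ge1$. For $k\ge2$, condition (3) failed on the first $k-1$ of these rounds, so $\mu^i(b)-\mu^i(a)\le4c(k-1)\le6c(k)$. If $6c(k)\ge\Delta_i$, then $c(k)=h_i(k)$. Otherwise the first claim shows that $b$ is not optimal, so $g\ge\Delta_i>c(k)$.

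(b) Condition (1) gives $g>4c(k)$. An optimal arm $a^*$ therefore differs from $b$ and is initially open. It cannot satisfy (3) on a subinterval of $I_i$, so it stays open. The estimate of the new leader is at least that of $a^*$, so its gap is at most $2c(k)<g/2$.

(c) We have $g/9\le c(N(g))<g/8$. The audit thus lasts for $N(g)$ rounds if the tenure does, and $a^*$ stays open as in (b). In the last of these rounds, the left side of (1) for $a^*$ is at least $g-2c(N(g))>6c(N(g))$.

(d) Both windows in (2) have true mean $\mu^i(b)$. ■

### 4.3. The sources of regret

Let $O_t$ be the set of arms that are open in some audit in round $t$, and put
$$Y=\sum_tg_t,\qquad X=\sum_t\frac1{2K}\sum_{a\in O_t}\big(\mu_t(b_t)-\mu_t(a)\big)^+.$$
Before any conditioning, $Z_t$ is independent of $(b_t,O_t)$. Hence $R\le\mathbb E[Y+X]$. Since $Y+X\le2T$, the complement of $\mathcal E$ contributes $O(1)$.

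Let $\beta_i$ be the first round of $I_i$. A round $t\in I_i$ is *stale* if no review starts in $[\beta_i,t]$. This is determined before round $t$. Every tenure begins with a review, so all stale rounds of $I_i$ belong to a single tenure, which began before $\beta_i$.

Sections 4.4–4.6 show that everything else can be charged to the stale rounds and to $G$:
$$R=O\Big(\sqrt{\Gamma T}+G+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\text{ stale}}g_t\Big]\Big).\tag{6}$$

### 4.4. Rounds that are not stale

**Lemma 6** *The sum of $g_t$ over the rounds of $I_i$ that are not stale is $O(G_i)$.*

**Proof** Within each tenure, these rounds begin with a review started in $I_i$. If the leader has gap $g>0$, there are at most $N(g)$ of them by Lemma 5(c), so (4) bounds their cost. This handles the tenure inherited from the previous segment.

Along the tenures that start in $I_i$, the gaps at least halve, by Lemma 5(b) and (d). Sum $\min\{g|I_i|,65\Gamma/g\}$ over their positive gaps. Splitting at $g=\sqrt{\Gamma/|I_i|}$ gives two geometric series with total $O(\sqrt{\Gamma|I_i|})$. The sum is also at most $130\Gamma/\Delta_i$. ■

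### 4.5. The lengths of the episodes

The next lemma ties the probing rate to the regret of the leader. Let $\Sigma=\sum_E\sqrt{\Gamma|E|}$, where the sum is over all episodes.

**Lemma 7** $\ \mathbb E'\Sigma\le\sqrt{\Gamma T}+2\,\mathbb E'Y+O(G)$.

**Proof** The last episode contributes at most $\sqrt{\Gamma T}$. Any other episode $E$ ends when a probe $(s,\epsilon)$ succeeds, say in its $k$-th round. By (1) and Lemma 4, the sum of $g_t$ over these $k$ rounds is at least $4kc(k)=4\sqrt{\Gamma k}$. Therefore
$$\sqrt{\Gamma|E|}\le\frac1{p_s}+\sqrt{\Gamma k}\le\frac1{p_s}+\sum_{t\in E}g_t .$$

Let $s\in I_i$, and let $w_s$ be the number of rounds of $I_i$ from $s$ on. If $k\le w_s$, Lemma 5(b) gives $\epsilon\le c(k)\le g_s$. If $k>w_s$, the successful arm was open in the last $w_s$ rounds of $I_i$, and Lemma 5(a) gives $\epsilon\le c(w_s)\le g_s+h_i(w_s)$. In both cases
$$\epsilon\le z_s:=g_s+h_i(w_s).$$

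The number $z_s$ is determined before round $s$, and a probe with $\epsilon\le z_s$ starts in that round with probability at most $p_sz_s$. The expected sum of $1/p_s$ over successful probes is thus at most $\mathbb E'\sum_sz_s$. By (5), this is $\mathbb E'Y+O(G)$. ■

### 4.6. The cost of the audits

**Lemma 8** $\ \mathbb E'X=O(\mathbb E'\Sigma+\mathbb E'Y+G)$.

**Proof** We split the terms $(t,a)$ of $X$ into two classes.

*Arms open in a probe that started in the current segment.* Consider a probe $(s,\epsilon)$ and an arm with $\delta=\mu_s(b_s)-\mu_s(a)>0$. Within the segment of $s$, the arm can be open in the $k$-th round of the probe only if $\epsilon\le c(k)$ and, by Lemma 5(a), $k\le36\Gamma/\delta^2$. Averaged over $\epsilon$, its contribution is at most
$$\frac{\delta}{2K}\sum_{k\le36\Gamma/\delta^2}c(k)\le\frac{6\Gamma}K .$$
This class therefore contributes at most $6\Gamma\,\mathbb E'\sum_sp_s\le12\,\mathbb E'\Sigma$.

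*All other open arms.* Cut $I_i$ into *cells* at the rounds where reviews start. Each cell lies in one tenure. An arm of this class is open in an audit that started no later than the cell. By Lemma 5(a), the whole class contributes at most $3c(k)\le3g_t+3h_i(k)$ in the $k$-th round of a cell. The terms $3g_t$ sum to $3Y$.

Now consider a tenure with $\ell$ rounds in $I_i$ and gap $g$. It has $O(\log T)$ cells there. Apart from the first and the last, their lengths are distinct powers of two. By (5), its terms $h_i(k)$ sum to
$$O\big(\min\{\sqrt{\Gamma\ell},\ \Gamma\log T/\Delta_i\}\big).$$
For the first and last tenure meeting $I_i$, this is $O(G_i)$. Any other such tenure starts in $I_i$ and ends there by a success. Lemma 5(b) then gives $g>4c(\ell)$, so $\sqrt{\Gamma\ell}\le g\ell$. These tenures contribute $O(Y)$ over all segments. ■

Lemmas 6–8 prove (6).

### 4.7. Two bounds for stale rounds

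The first bound uses reviews and alarms.

**Lemma 9** *Suppose that $I_i$ has more than $k\ge1$ stale rounds, with leader $b$. Then their tenure has more than $k$ rounds before $\beta_i$, and*
$$\big|\mu^i(b)-\bar\mu_{[\beta_i-k,\,\beta_i)}(b)\big|\le4\gamma(k).\tag{7}$$

**Proof** Let the tenure have $f\ge1$ rounds before $\beta_i$. There is a power of two in $[f+1,2f]$, so the review schedule allows fewer than $f$ stale rounds. Hence $f>k$.

The windows $[\beta_i-k,\beta_i)$ and $[\beta_i,\beta_i+k)$ thus lie in the tenure. Since round $\beta_i+k$ is stale, (2) failed for these windows. Lemma 4 gives (7). ■

The second bound uses probes.

**Lemma 10** *Let $\mathcal S$ be a set of stale rounds such that membership of $t$ is determined before round $t$. Then*
$$\mathbb E'\sum_{t\in\mathcal S}g_t\le9\,\mathbb E'\sum_{E:\,E\cap\mathcal S\ne\emptyset}\sqrt{\Gamma|E|}+O(G).$$

**Proof** Let $\theta_t$ be the round in which the current tenure would end if no probe were started from round $t$ on. Since rewards and labels are fixed, $\theta_t$ is determined before round $t$. Since the tests do not interact, the tenure actually ends no later than $\theta_t$.

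Call a round $t\in\mathcal S\cap I_i$ with $g_t>0$ *early* if $t+N(g_t)\le\min\{\theta_t,\max I_i\}$. Any other round of $\mathcal S\cap I_i$ with $g_t>0$ is among the last $N(g_t)$ rounds that the inherited tenure spends in $I_i$. By (4), such rounds cost $O(G)$ in total.

Call an early round a *hit* if a probe with $\epsilon\le g_t/9$ starts in it. This has conditional probability $p_tg_t/9$, so
$$\mathbb E'\sum_{t\text{ early}}g_t=9\,\mathbb E'\sum_{t\text{ hit}}\frac1{p_t}.\tag{8}$$

Let $t$ be a hit and put $N=N(g_t)$. Because $\theta_t\ge t+N$, no review or alarm ends the tenure before round $t+N$. By Lemma 5(c), some probe therefore succeeds by round $t+N-1$, which ends both the tenure and the episode. Every later round $t'$ of this episode has $g_{t'}=g_t$ and $\theta_{t'}\le t+N-1$, so it is not early.

Thus each episode $E$ contains at most one hit. For that hit, $1/p_t\le\sqrt{\Gamma|E|}$. Inserting this in (8) proves the lemma. ■

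### 4.8. Proof of Theorem 1

Call the members of $\mathcal J$ *phases*, and put $\Phi=\sum_{J\in\mathcal J}\sqrt{\Gamma|J|}\ge\sqrt{\Gamma T}$. Each segment is either the first of its phase or begins with a change in $\mathcal V$. Hence
$$G\le\Phi+\sum_{i\in\mathcal V}\frac{\Gamma\log T}{\Delta_i}\le\Phi+32\log T\sum_{i\in\mathcal V}\pi_i .$$

Let $\mathcal S$ consist of the stale rounds whose tenure began in an earlier phase. An episode meeting $\mathcal S$ is not contained in one phase, and each phase meets at most two such episodes. Using $\sqrt{|E|}\le\sum_J\sqrt{|E\cap J|}$, Lemma 10 bounds the expected cost of $\mathcal S$ by $18\Phi+O(G)$.

The remaining stale rounds lie in segments $I_i$ with $i\in\mathcal V$. We prove the following by induction along each phase.

> If a tenure starts in the phase of $I_i$, is inherited by $I_i$, and has a leader $b$ that is suboptimal in $I_i$, then it ends within the first $C_0\pi_i$ rounds of $I_i$.

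Note that $N(\Delta)\le C_0K\log T/\Delta^2$ for $\Delta\in(0,1]$.

*Case 1: $b$ is the best arm of $I_{i-1}$.* Put $k=\lfloor512\log T/v_i^2\rfloor+1$. Then $k\le C_0\log T/v_i^2\le|I_{i-1}|$. The left side of (7) equals $v_i$, which exceeds $4\gamma(k)$. So $I_i$ has at most $k$ stale rounds.

*Case 2: $b$ is suboptimal in $I_{i-1}$.* The tenure started in $I_{i-1}$. This is immediate if $I_{i-1}$ opens the phase, and follows from the induction hypothesis otherwise. By Lemma 5(c), applied to its first review, the tenure has fewer than $N(\Delta_{i-1})$ rounds before $\beta_i$. By Lemma 9, $I_i$ has at most $N(\Delta_{i-1})$ stale rounds.

In both cases, the number of stale rounds plus $N(\Delta_i)$ is at most $C_0\pi_i\le|I_i|$. After the stale rounds, either the tenure is over or a review starts in it. In the latter case Lemma 5(c) ends it within $N(\Delta_i)$ rounds. This completes the induction.

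The stale rounds outside $\mathcal S$ therefore cost at most $C_0\sum_{i\in\mathcal V}\pi_i$, and (6) gives the regret bound. The last assertion of the theorem follows from Cauchy–Schwarz and $|\mathcal J|=L-|\mathcal V|$. ■

### 4.9. Proof of Theorem 2

If $L_\phi=0$, apply Theorem 1 with $\mathcal V=\emptyset$. Otherwise $\phi\ge1$, since the means lie in $[0,1]$. We apply (6) for each realization of the means and then average.

**The term $G$.** The arbitrary segments contribute at most $\sqrt{\Gamma L_0T}$. For a smooth segment we use the usual winner-gap argument (Beier and Vöcking, 2006):
$$\mathbb P(\Delta_i\le x)\le\sum_a\mathbb P\Big(0\le\mu^i(a)-\max_{a'\ne a}\mu^i(a')\le x\Big)\le K\phi x .$$
Integrating gives $\mathbb E\min\{T,1/\Delta_i\}\le1+K\phi\log T$. Since $G_i\le\Gamma\log T\cdot\min\{T,1/\Delta_i\}$,
$$\mathbb EG=O\big(\sqrt{\Gamma L_0T}+K^2\phi L_\phi\log^3T\big).\tag{9}$$

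**The number of stale rounds.** Let $I_i$ be smooth. Condition on the earlier means and on everything that happened before $\beta_i$, but not on $\mathcal E$. This fixes the leader $b$ and the window average in (7), while $\mu^i(b)$ still has density at most $\phi$. By Lemma 9, for every $k\ge1$,
$$\mathbb P\big(\mathcal E\text{ holds and }I_i\text{ has more than }k\text{ stale rounds}\big)\le8\phi\gamma(k).\tag{10}$$

**The cost of stale rounds.** Fix an integer $B\ge1$. By (10), the first $B$ rounds of a smooth segment contribute at most
$$1+\sum_{1\le k<B}8\phi\gamma(k)=O\big(\phi\sqrt{B\log T}\big)$$
to the expectation in (6).

Let $\mathcal S$ consist of all other stale rounds, including those in arbitrary segments. Let $H$ be the number of smooth segments with more than $B$ stale rounds. The stale rounds of a segment lie in one episode, so $\mathcal S$ meets at most $L_0+H$ episodes. The sum over episodes in Lemma 10 is thus at most
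$$\sqrt{\Gamma T(L_0+H)}\le\sqrt{\Gamma L_0T}+\Gamma T/B+BH .$$
By (10), $\mathbb E[\mathbf 1_{\mathcal E}BH]\le8\phi L_\phi B\gamma(B)=O(\phi L_\phi\sqrt{B\log T})$. Altogether,
$$R=O\Big(\sqrt{\Gamma(L_0+1)T}+\mathbb EG+\frac{\Gamma T}B+\phi L_\phi\sqrt{B\log T}\Big).$$

Take $B=\big\lceil\big(KT\sqrt{\log T}/(\phi L_\phi)\big)^{2/3}\big\rceil$. The last two terms are then
$$O\big((KT)^{1/3}(\phi L_\phi\log T)^{2/3}+\phi L_\phi\sqrt{\log T}\big).$$
Together with (9), this proves the theorem. ■

## 5. Conclusion

A learner can keep the guarantee of ADSWITCH and still pay much less for changes that show in the rewards of the arm it is playing. With any fixed amount of noise in the means and a fixed number of arms, the rate $\sqrt{LT}$ improves to $\sqrt T+T^{1/3}L^{2/3}$, up to logarithms and without any tuning.

Two questions remain open. Our bounds for perturbed instances do not match in $K$ when $K>\phi^2$ or $T<K^5\phi L$. We also have not shown that one algorithm can attain both our bounds and the significant-shift bound of Suk and Kpotufe (2022).

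## Appendix A. Proof of Theorem 3

All rewards in this appendix are Bernoulli. Call a mean vector $\nu$ *basic* if $\nu(1)\in[1/2,9/16]$ and $\nu(a)\in[1/4,5/16]$ for $a\ge2$.

### A.1. Hiding a window

Consider $n$ rounds and an integer $w\in[1,n]$. Mark $M=\lfloor n/w\rfloor\ge n/(2w)$ consecutive windows of length $w$, and let $\nu,\nu'$ be basic.

For $j\le M$ and $a\ge2$, *alternative $(j,a)$* has means $\nu$ before window $j$. Inside that window it has means $\nu'$, except that arm $a$ has mean $\nu'(a)+1/2$.

**Lemma 11** *Let $0<\kappa\le K$. Suppose that an algorithm has regret at most $M\kappa/2400$ when the means equal $\nu$ throughout. Suppose also that*
$$|\nu'(1)-\nu(1)|\le\frac1{20\sqrt w},\qquad|\nu'(a)-\nu(a)|\le\frac1{\sqrt\kappa}\quad(a\ge2).$$
*Then its regret in window $j$ under alternative $(j,a)$, averaged over all pairs $(j,a)$, is at least $3w/32$.*

**Proof** Let $n_j(a)$ be the expected number of plays of $a$ in window $j$ under the constant means $\nu$. Put $Q=\sum_j\sum_{a\ge2}n_j(a)$. Each such play costs at least $3/16$, so $Q\le M\kappa/400$.

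For $p,q\in[1/4,13/16]$, the Bernoulli divergence is at most $(p-q)^2/(q(1-q))\le7(p-q)^2$. Consider the history up to the end of window $j$. By the chain rule, the divergence of its law under $\nu$ from its law under alternative $(j,a)$ is at most
$$7\Big(\frac1{400}+\frac1\kappa\sum_{a'\ge2}n_j(a')+n_j(a)\Big).$$
Since $K-1\ge\kappa/2$, the average of this over $(j,a)$ is at most $7\big(1/400+3Q/(M\kappa)\big)\le0.07$.

Under $\nu$, the expected fraction of window $j$ spent on arm $a$ averages to $Q/(M(K-1)w)\le1/200$. By the inequalities of Pinsker and Jensen, the corresponding average under the alternatives is at most $1/200+\sqrt{0.035}<1/2$. Every play of another arm in the window costs at least $3/16$. ■

### A.2. Part (a)

Take $\lfloor L/3\rfloor$ blocks of length $n=\lfloor T/\lfloor L/3\rfloor\rfloor\ge T/L\ge K$. Any leftover rounds extend the last segment. Put
$$w=\Big\lceil\max\big\{\sqrt{K'n},\ (K'n/\phi)^{2/3}\big\}\Big\rceil .$$
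Then $w\le n$, because $K'\le n$ and $K'\le\phi^2$.

Independently for each block, draw three vectors $\nu,\nu',\nu''$ by adding independent uniform $[0,1/\phi]$ noise to $(1/2,1/4,\dots,1/4)$. They are basic because $\phi\ge16$. With probability $1/2$, use $\nu$ throughout the block. Otherwise use a uniformly chosen alternative $(j,a)$, with means $\nu''$ after the window. This gives at most $L$ segments.

Condition on the earlier blocks and on $\nu$. If the regret of the block under constant means exceeds $MK'/2400$, its expected regret is $\Omega(MK')$.

Otherwise, apply Lemma 11 with $\kappa=K'$. Its condition on the arms $a\ge2$ always holds. Its condition on arm 1 holds with probability at least $\min\{1,\phi/(20\sqrt w)\}$ over $\nu'$. In either case the expected regret of the block is
$$\Omega\big(\min\{K'n/w,\ w,\ \phi\sqrt w\}\big)=\Omega\Big(\min\big\{\sqrt{K'n},\ (K'n)^{1/3}\phi^{2/3}\big\}\Big).$$

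Summing over the blocks gives the claimed bound on average over the coins and the pairs $(j,a)$. Some fixed choice of these attains at least the average. For that choice only the uniform noise in the means remains random, so it defines a perturbed instance. ■

### A.3. Part (b)

Let $\nu$ be any basic vector. Apply Lemma 11 with $n=T$, $\nu'=\nu$, $\kappa=K$ and $w=\lfloor32\rho/3\rfloor+1\le12\rho$, and let the means return to $\nu$ after the window.

The alternatives have at most three segments, so their regret is at most $\rho<3w/32$. The regret under constant means $\nu$ must therefore exceed $MK/2400=\Omega(KT/\rho)$. This holds for every basic $\nu$, and hence for the perturbation of $(1/2,1/4,\dots,1/4)$. ■
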